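\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.4cm,right=2cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A stepsize barrier for one-call four-operator splitting algorithms,\\ sharp for affine Lipschitz terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}\ Chen and Tang proposed three algorithms for finding a zero of $A_1+A_2+B+C$, where $A_1,A_2$ are maximally monotone, $B$ is monotone and $L$-Lipschitz, and $C$ is $\beta$-cocoercive. We ask how far their stepsizes can be enlarged by any splitting with constant scalar coefficients, arbitrary finite memory, and one call to each operator per iteration. The stepsize is measured by the response to constant operators. We prove that convergence on all solvable affine problems in $\mathbb R^4$ already forces it to be at most $2\beta(1-\beta^2L^2)$ if $\beta L\le 1/\sqrt3$, and at most $4/(3\sqrt3L)$ otherwise. The barrier is sharp when $B$ is affine: every smaller stepsize is attained by an algorithm that converges weakly for arbitrary $A_1,A_2,C$. For nonlinear $B$, an explicit algorithm approaches the barrier up to a factor of at most $\min\{1+\beta^2L^2,1.29\}$. These algorithms evaluate $C$ and $B$ one after the other. Algorithms that evaluate them in parallel, as those of Chen and Tang do, stay strictly below the barrier.

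\section{Introduction}

A splitting algorithm solves a monotone inclusion by using each summand separately. Summands that are evaluated directly, rather than through a resolvent, restrict the stepsize. This paper studies how two such restrictions combine.

Let $\HH$ be a real Hilbert space, let $m\ge1$, and fix $L,\beta>0$. Throughout, $A_1,\dots,A_m:\HH\to2^{\HH}$ are maximally monotone, $B:\HH\to\HH$ is monotone and $L$-Lipschitz, and $C:\HH\to\HH$ is $\beta$-cocoercive. The problem is to
\begin{equation}\label{P}
\textrm{find}\quad x\in\HH\quad\textrm{such that}\quad 0\in\sum_{i=1}^mA_ix+Bx+Cx .
\end{equation}
The case $m=2$ is the four-operator inclusion of Chen and Tang \cite{CT}. Building on \cite{MT,RT,RV}, they proposed three algorithms for it. The first is
\begin{equation}\label{CT1}
\left\{\begin{aligned}
&x_{n+1}=J_{\gamma A_1}z_n\\
&y_{n+1}=J_{\gamma A_2}(2x_{n+1}-z_n-2\gamma By_n+\gamma By_{n-1}-\gamma Cy_n)\\
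&z_{n+1}=z_n+y_{n+1}-x_{n+1},
\end{aligned}\right.
\end{equation}
where $1/\gamma>8L+2/\beta$. The second is a variant with a smaller range. The third has a further parameter $\lambda>0$ and requires $1/\gamma>2L+1/\beta+1/\lambda$. The analysis of Morin, Banert and Giselsson \cite{MBG1} has $1/(2\beta)$ in place of $1/\beta$ in the last condition. Methods such as \cite{BD,Rol} evaluate $B$ twice per iteration and are not considered here.

The closest limitations that we know concern a single forward operator. Shehu \cite{She} showed that the bound $1/(2L)$ cannot be improved for the particular method of \cite{MT}. Shugart and Altschuler \cite{SA} treated all Krylov methods for linear, $\mu$-strongly monotone, $L$-Lipschitz equations. Using a conformal map of the exterior of a half-disc, they showed that the worst-case error after $n$ steps is at least $\exp(-(\frac{4}{3\sqrt3}+o(1))\frac{\mu n}{L})$. Complex analysis has also been used to bound stability regions of explicit integrators \cite{JN} and rates of gradient methods \cite{WCJG}.

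The purpose of separating $C$ from $B$ in \cite{CT} is to profit from cocoercivity. Two questions remain:

(i) How large can the stepsize be if the algorithm is redesigned freely, with no more operator calls?

(ii) In the conditions above, the contributions of $B$ and $C$ to $1/\gamma$ are added. Is this unavoidable?

We study these questions for \emph{one-call splittings}, for which a stepsize can be defined independently of the way the algorithm is written (Section 2). Set
\begin{equation}\label{Gamma}
\Gamma=\max_{0<h\le\beta}2h(1-h^2L^2)=
\begin{cases}2\beta(1-\beta^2L^2),&\beta L\le1/\sqrt3,\\[1mm] \dfrac{4}{3\sqrt3\,L},&\beta L\ge1/\sqrt3,\end{cases}
\qquad
\Gamma_0=\max_{0<h\le\beta}\frac{2h(1-h^2L^2)}{1+h^2L^2}.
\end{equation}
We prove that no convergent one-call splitting has a stepsize above $\Gamma$. Every stepsize below $\Gamma$ is attainable when $B$ is affine, and every stepsize below $\Gamma_0$ is attainable for general $B$. Thus the two contributions need not add. For affine $B$ and $\beta L\ge1/\sqrt3$, the cocoercive operator does not lower the supremum of the stepsizes at all. For $\beta L<1/\sqrt3$, on the other hand, $\Gamma$ is strictly smaller than both one-operator limits $2\beta$ and $4/(3\sqrt3L)$. The main new ingredient is a family of noncommuting $2\times2$ matrices that detects this interaction exactly. Table \ref{T1} collects the conditions.

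\begin{table}[h]
\centering
\caption{Stepsize conditions for one-call splittings of (\ref{P}) with $m=2$.}\label{T1}
\begin{tabular}{l|c|c|c}
\hline
Algorithms & Type & Condition & Limit for $L=\beta=1$\\
\hline
Algorithm (\ref{CT1}) \cite{CT} & sufficient & $1/\gamma>8L+2/\beta$ & $0.100$\\
Third algorithm of \cite{CT}, $\lambda$ large & sufficient & $1/\gamma>2L+1/\beta$ & $0.333$\\
Morin et al.\ \cite{MBG1}, $\lambda$ large & sufficient & $1/\gamma>2L+1/(2\beta)$ & $0.400$\\
\hline
All parallel ones (Theorem \ref{barrier}) & necessary & $1/\gamma\ge\frac{3\sqrt3}{4}L+1/(2\beta)$ & $0.556$\\
Theorem \ref{nonlinear} & sufficient & $\gamma<\Gamma_0$ & $0.601$\\
Theorem \ref{affine}, $B$ affine & sufficient & $\gamma<\Gamma$ & $0.770$\\
All (Theorem \ref{barrier}) & necessary & $\gamma\le\Gamma$ & $0.770$\\
\hline
\end{tabular}
\end{table}

Section 2 defines the class of algorithms and their stepsize. Section 3 proves the barrier and the convergence theorems. Section 4 derives a lower bound on the error of methods with variable coefficients and evaluates the results in the setting of the experiment in \cite{CT}. Section 5 lists what remains open.

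\section{Preliminaries}

We write $J_A=(\mathrm{Id}+A)^{-1}$, and $\rightharpoonup$ for weak convergence. The operator $C$ is $\beta$-cocoercive if $\langle x-y,Cx-Cy\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$, or equivalently if $\mathrm{Id}-2\beta C$ is nonexpansive. Real matrices act blockwise on powers of $\HH$, and $\mathbf 1$ is the vector of ones. We identify $\mathbb R^4$ with $\mathbb C^2$.

The following matrix description is the usual one for frugal splittings, up to notation; compare \cite{MBG2,ACGN}.

\begin{definition}\label{onecall}
(One-call splitting) List $A_1,\dots,A_m,B,C$ in any fixed order as $F_1,\dots,F_{m+2}$. A \emph{one-call splitting} is an iteration
\begin{equation}\label{model}
y_n=Es_n-Du_n,\qquad u_{j,n}\in F_jy_{j,n}\quad(1\le j\le m+2),\qquad s_{n+1}=Ms_n-Nu_n,
\end{equation}
with state $s_n\in\HH^d$. The integer $d$ and the real matrices $M,N,E,D$ may depend on $m,L,\beta$. The matrix $D$ is lower triangular, with $D_{jj}>0$ if $F_j$ is one of the $A_i$, and $D_{jj}=0$ if $F_j$ is $B$ or $C$. The splitting is \emph{parallel} if the entry of $D$ that links $B$ and $C$ is zero.
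\end{definition}

Row $j$ of (\ref{model}) is solved by one resolvent or one forward evaluation of $F_j$. We call the $y_{j,n}$ the \emph{evaluation points}. The barrier needs only the following convergence property.

\begin{definition}
(Admissibility) A one-call splitting is \emph{admissible} if the following holds for every solvable problem (\ref{P}) in $\HH=\mathbb R^4$ whose operators are all single-valued and affine. For every $s_0$, the sequence $\{s_n\}$ converges, and all evaluation points converge to the same solution.
\end{definition}

\begin{lemma}\label{step}
For an admissible splitting, $\Pi=\lim_nM^n$ exists and $E\Pi N=\gamma\mathbf 1\mathbf 1^T$ for some $\gamma\in\mathbb R$. If the operators are constant, $F_j\equiv e_j$, then for every $s_0$ and every $j$,
\begin{equation}\label{drift}
y_{j,n+1}-y_{j,n}\to-\gamma(e_1+\dots+e_{m+2}).
\end{equation}
\end{lemma}

\begin{proof}
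Taking all operators equal to zero shows that $\Pi$ exists and that every column of $E\Pi$ is a multiple of $\mathbf 1$. Hence $E\Pi N=\mathbf 1a^T$ for some vector $a$. For constant operators,
\[
s_{n+1}-s_n=M^n\big((M-I)s_0-Ne\big)\to-\Pi Ne,
\]
so $y_{n+1}-y_n\to-\mathbf 1a^Te$. If $\sum_je_j=0$, the problem is solvable and this limit must vanish. Thus $a$ is a multiple of $\mathbf 1$.
\end{proof}

\begin{definition}
(Stepsize) The number $\gamma$ in Lemma \ref{step} is the \emph{stepsize} of the splitting.
\end{definition}

For example, (\ref{CT1}) is a parallel one-call splitting with state $(z_n,y_n,By_{n-1})$. For constant operators it gives $z_{n+1}-z_n=-\gamma\sum_je_j$, so its stepsize is its parameter $\gamma$. The other two algorithms of \cite{CT} are also parallel and have the same response (\ref{drift}).

We shall also use the following closedness property.

\begin{lemma}\label{closed}\emph{(\cite{Bau})}
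Let $F_1,\dots,F_k$ be maximally monotone and let $u_{j,n}\in F_jy_{j,n}$. Suppose that $y_{j,n}\rightharpoonup x$, $u_{j,n}\rightharpoonup u_j$ and $y_{i,n}-y_{j,n}\to0$ for all $i,j$, and that $\sum_ju_{j,n}\to0$. Then $u_j\in F_jx$ for all $j$, and $\sum_ju_j=0$.
\end{lemma}

\section{Stepsize barrier, algorithms and convergence theorems}

We first prove the barrier. We then introduce a family of algorithms and choose its parameters in two ways.

\subsection{The stepsize barrier}

We test the algorithm on linear problems that depend analytically on a complex parameter $q$.

\begin{definition}
(Test pair) Two functions $\sB(q),\sC(q)$ with values in $\mathbb C^{2\times2}$ form a \emph{test pair} if:\\
(i) $q\sB(q)$ and $q\sC(q)$ are continuous for $|q|\le1$ and holomorphic for $|q|<1$ and near $q=1$;\\
(ii) $\sB(1)=\sC(1)=0$;\\
(iii) for $|q|=1$, $\sB(q)$ is monotone and $L$-Lipschitz, and $\sC(q)$ is $\beta$-cocoercive.\\
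We write $\sB(q)=\sum_{j\ge-1}\sB_jq^j$, $\sC(q)=\sum_{j\ge-1}\sC_jq^j$ and $K=\sB'(1)+\sC'(1)$.
\end{definition}

\begin{lemma}\label{maxprinciple}
Consider an admissible splitting with stepsize $\gamma$, a test pair, and an eigenvalue $\kappa>0$ of $K$. If $\sC_{-1}\sB_{-1}=0$, or if the splitting is parallel, then $\gamma\kappa\le1$.
\end{lemma}

\begin{proof}
We may assume $\gamma>0$. Let $j<k$ be the positions of the two forward operators. Put $(X_1,X_2)=(\sB,\sC)$ if $B$ comes first, and $(X_1,X_2)=(\sC^T,\sB^T)$ otherwise. Transposition preserves property (iii) and the eigenvalues of $K$. Take $F_j=X_1(q)$, $F_k=X_2(q)$ and all $A_i=0$. Then (\ref{model}) reads $s_{n+1}=T(q)s_n$ on $\mathbb C^{2d}$, where
\[
T=M\otimes I-N_jE_j\otimes X_1-N_kE_k\otimes X_2+D_{kj}N_kE_j\otimes X_2X_1 .
\]
Here $N_j,N_k$ are columns of $N$ and $E_j,E_k$ are rows of $E$. The coefficient of $q^{-2}$ in $X_2X_1$ is $\sC_{-1}\sB_{-1}$ or its transpose. Under either hypothesis, therefore, $qT(q)$ is holomorphic in the unit disc and continuous on its closure.

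For $|q|=1$, admissibility shows that $T(q)$ has spectral radius at most $1$. Hence $|\operatorname{tr}(qT(q))^n|\le2d$ for all $n$ on the circle, and by the maximum principle also in the disc. If $\tau_i$ are the eigenvalues of $qT(q)$, it follows that $\sum_i(1-\tau_iz)^{-1}$ has no pole in $|z|<1$. Thus
\begin{equation}\label{radius}
\textrm{every eigenvalue $\zeta$ of $T(q)$ satisfies }|\zeta|\le1/|q|\qquad(0<|q|<1).
\end{equation}

Next we locate one eigenvalue. Let $\Delta=\operatorname{diag}(X_1,X_2)$. For $|\zeta|>1$, let $G(\zeta)$ be the principal submatrix of $D+E(\zeta I-M)^{-1}N$ with indices $j,k$, tensored with the identity of $\mathbb C^2$. Suppose $(I+G(\zeta)\Delta(q))y=0$ with $y\ne0$. Put $u=\Delta(q)y$, extended by zeros at the other positions, and $s=-(\zeta I-M)^{-1}Nu$. Then rows $j,k$ of $Es-Du$ equal $y$, and $Ms-Nu=\zeta s$. Moreover $s\neq0$, since $s=0$ would give $y=0$ by triangularity. So $\zeta$ is an eigenvalue of $T(q)$.

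Since $M^n\to\Pi$, we have $(\zeta-1)(\zeta I-M)^{-1}\to\Pi$ as $\zeta\to1$. Lemma \ref{step} then gives, as $\varepsilon\downarrow0$ and locally uniformly for $\re w>0$,
\[
\det\big(I+G(1+\varepsilon w)\Delta(1-\varepsilon)\big)\to
\det\left(I-\frac\gamma w\begin{bmatrix}I\\I\end{bmatrix}\begin{bmatrix}X_1'(1)&X_2'(1)\end{bmatrix}\right)=\det\Big(I-\frac\gamma wK\Big).
\]
By Hurwitz's theorem, $T(1-\varepsilon)$ has an eigenvalue $1+\gamma\kappa\varepsilon+o(\varepsilon)$. Comparison with (\ref{radius}) yields $\gamma\kappa\le1$.
\end{proof}

\begin{lemma}\label{pair}
\emph{(i)} There is a test pair with $\sC_{-1}\sB_{-1}=0$ for which $1/\Gamma$ is an eigenvalue of $K$.\\
\emph{(ii)} There is a test pair for which $\frac{3\sqrt3}4L+\frac1{2\beta}$ is an eigenvalue of $K$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1/\sqrt3]$ and set
\[
\psi=2\arctan t\in(0,\pi/3],\qquad k=\tan\psi=\frac{2t}{1-t^2},\qquad a=\frac1{2-2\cos\psi}\ge1,\qquad\nu=\sqrt{a-1}.
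\]
The M\"obius map under the following root sends the unit disc onto the upper half-plane. Hence
\[
\sigma(q)=\left(\frac{e^{i\psi}+qe^{-i\psi}}{e^{-i\psi}+qe^{i\psi}}\right)^{1/2}
\]
maps the disc conformally onto the first quadrant. It is continuous up to the boundary as a map into the Riemann sphere, and holomorphic near $q=1$. We have $\sigma(0)=e^{i\psi}$, $\sigma(1)=1$ and $\sigma'(1)=-ik/2$. Define
\begin{equation}\label{Bq}
W=\begin{bmatrix}\sigma^{-2}&\nu(\sigma^{-2}-1)\\0&1\end{bmatrix},\qquad X=\sigma WW^T,\qquad \sB=iL\big(2(I+X)^{-1}-I\big).
\end{equation}

\emph{Poles of $\sB$.} Put $\chi(\sigma)=a(\sigma-1)^2+\sigma=a(\sigma-e^{i\psi})(\sigma-e^{-i\psi})$. Then
\[
\det(I+X)=1+\sigma\big(1+\sigma^{-4}+\nu^2(\sigma^{-2}-1)^2\big)+\sigma^{-2}=\sigma^{-3}(1+\sigma)^2\chi(\sigma),
\]
and Cramer's rule gives
\[
(I+X)^{-1}=\frac1{1+\sigma}\left(\begin{bmatrix}0&0\\0&1\end{bmatrix}+\frac{\sigma\,v(\sigma)v(\sigma)^T}{\chi(\sigma)}\right),\qquad v(\sigma)=\begin{bmatrix}\sigma\\\nu(\sigma-1)\end{bmatrix}.
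\]
This rational function is finite at $0$ and at $\infty$. Its only pole in the closed first quadrant is a simple pole at $e^{i\psi}$. So $\sB$ has property (i) of a test pair, and the range of $\sB_{-1}$ is spanned by $v_0=v(e^{i\psi})$. At $q=1$ we have $X=I$, so $\sB(1)=0$.

\emph{Boundary values of $\sB$.} For all but two points of the unit circle, $\sigma\in(0,\infty)\cup i(0,\infty)$. Then $W$ is real and $WW^T$ is positive definite. Hence $\sB$ is normal, with eigenvalues $iL(1-\tau)/(1+\tau)$, where $\tau\in(0,\infty)\cup i(0,\infty)$. For $\tau>0$ this number lies in $i[-L,L]$. For $\tau=is$ with $s>0$ it equals $L(2s+i(1-s^2))/(1+s^2)$, which has modulus $L$ and positive real part. So $\sB$ is monotone and $L$-Lipschitz there, and by continuity on the whole circle.

\emph{Derivative of $\sB$.} At $\sigma=1$ we have $dX/d\sigma=-(I+2S)$, and therefore
\begin{equation}\label{Bprime}
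\sB'(1)=\frac{Lk}4(I+2S),\qquad\textrm{where}\quad S=\begin{bmatrix}1&\nu\\\nu&-1\end{bmatrix}.
\end{equation}

\emph{Choice of $\sC$.} For an orthogonal projector $Q$ on $\mathbb C^2$, let $\sC(q)=(1-1/q)Q/(2\beta)$. On the circle, $I-2\beta\sC=(I-Q)+Q/q$ is unitary. So $(\sB,\sC)$ is a test pair, and $\sC'(1)=Q/(2\beta)$.

(i) Let $t=\min\{\beta L,1/\sqrt3\}$, $e=v_0/\|v_0\|$ and $Q=I-ee^*$. Then $Qv_0=0$, so $\sC_{-1}\sB_{-1}=0$.

If $\beta L\ge1/\sqrt3$, then $\nu=0$, $k=\sqrt3$ and $Q=\operatorname{diag}(0,1)$. Thus $K$ is diagonal with first entry $3\sqrt3L/4=1/\Gamma$.

If $\beta L<1/\sqrt3$, then $1/(2\beta)=L/(2t)$ and
\[
K=\Big(\frac{Lk}4+\frac L{2t}\Big)I+\frac L2\Big(kS-\frac1tee^*\Big),\qquad \frac{Lk}4+\frac L{2t}=\frac{L}{2t(1-t^2)}=\frac1\Gamma .
\]
It remains to show that $kS-ee^*/t$ is singular. Since $|e^{i\psi}-1|^2=1/a$,
\[
\|v_0\|^2=1+\frac{\nu^2}a=2\cos\psi,\qquad v_0^*Sv_0=1-\frac{\nu^2}a+2\nu^2(1-\cos\psi)=1 .
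\]
Also $\det S=-a$, the adjugate of $S$ is $-S$, and $kt=(1-\cos\psi)/\cos\psi$. Therefore
\[
\det\Big(kS-\frac1tee^*\Big)=-k^2a+\frac kt\,e^*Se=\frac kt\Big(\frac1{2\cos\psi}-kta\Big)=0 .
\]

(ii) Take $t=1/\sqrt3$ and $Q=I$, and use (\ref{Bprime}).
\end{proof}

\begin{theorem}\label{barrier}
Let $m\ge1$, and let $\gamma$ be the stepsize of an admissible one-call splitting for \emph{(\ref{P})}. Then:\\
\emph{(i)} $\gamma\le\Gamma$.\\
\emph{(ii)} If the splitting is parallel, then $\gamma\le\big(\frac{3\sqrt3}4L+\frac1{2\beta}\big)^{-1}<\Gamma$.
\end{theorem}

\begin{proof}
Both bounds on $\gamma$ follow from Lemmas \ref{maxprinciple} and \ref{pair}. The strict inequality is clear for $\beta L\ge1/\sqrt3$. For $t=\beta L<1/\sqrt3$, it follows from $\frac1\Gamma=\frac1{2\beta}+\frac{Lt}{2(1-t^2)}<\frac1{2\beta}+\frac{\sqrt3}4L$.
\end{proof}

\begin{remark}
For $t=1/\sqrt3$, the matrix (\ref{Bq}) is diagonal. Its first entry is a conformal map onto the exterior of the half-disc, the map that produces the constant $4/(3\sqrt3)$ in \cite{SA}. For $t<1/\sqrt3$, the matrices $\sB$ and $\sC$ in part (i) do not commute.
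\end{remark}

\subsection{Sequential filtered Douglas--Rachford splitting algorithm}

We start from the relaxed Douglas--Rachford algorithm in a weighted form of the reduced product space of \cite{Cam}. The resolvents of $C$ and $B$ are replaced by explicit steps with memory. The analysis uses storage functions in the sense of Willems \cite{Wil}.

For a polynomial $f(q)=\sum_kf_kq^k$ and a sequence $\{y_n\}$, write $(fy)_n=\sum_kf_ky_{n-k}$.

\begin{definition}\label{filter}
(Passive filter) A \emph{filter} is a pair $(f,g)$ of real polynomials, of degree at most $\ell$, such that
\[
f(1)=1,\qquad g(1)=0,\qquad |g(q)|<|f(q)|\ \textrm{ for }|q|\le1,\qquad \lambda_0:=\frac{g(0)}{Lf(0)}\in(0,\beta].
\]
It is \emph{passive for $B$} if there is a continuous quadratic form $\mathcal S$ on $\HH^{2\ell}$ with the following property. For any $\bar x\in\HH$ and any sequence $\{y_n\}$, put $\tilde y_n=y_n-\bar x$, $\tilde b_n=By_n-B\bar x$ and $S_n=\mathcal S(\tilde y_{n-1},\tilde b_{n-1},\dots,\tilde y_{n-\ell},\tilde b_{n-\ell})$. Then
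\begin{equation}\label{passive}
S_n\ge0,\qquad S_{n+1}-S_n\le\big\langle(f\tilde y)_n-L^{-1}(g\tilde b)_n,\ (f\tilde b)_n+L(g\tilde y)_n\big\rangle .
\end{equation}
\end{definition}

Fix a filter, $\theta\in(0,2)$, and weights $\omega_0,\dots,\omega_m>0$ with sum $1$. Put $h=\omega_0\lambda_0<\beta$ and $\lambda_i=h/\omega_i$. Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)h<\beta$. The algorithm is
\begin{equation}\label{alg}
\left\{\begin{aligned}
&x_n=\textstyle\sum_{j=0}^m\omega_jz_{j,n},\qquad c_n=C(x_n-hv_n),\qquad r_n=x_n-hc_n\\
&y_n\ \textrm{ solves }\ \big((f+\lambda_0Lg)y\big)_n+\big((\lambda_0f-L^{-1}g)b\big)_n=2r_n-z_{0,n}\\
&b_n=By_n,\qquad p_{0,n}=(fy)_n-L^{-1}(gb)_n\\
&p_{i,n}=J_{\lambda_iA_i}(2r_n-z_{i,n}),\qquad i=1,\dots,m\\
&z_{j,n+1}=z_{j,n}+\theta(p_{j,n}-r_n),\qquad j=0,\dots,m\\
&v_{n+1}=v_n+\varepsilon(c_n-v_n).
\end{aligned}\right.
\end{equation}

\begin{remark}
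The second line is explicit, because the coefficient of $b_n$ in it is zero and that of $y_n$ is $f(0)(1+\lambda_0^2L^2)\ne0$. Hence (\ref{alg}) is a one-call splitting in the order $C,B,A_1,\dots,A_m$. Its evaluation points are $x_n-hv_n,y_n,p_{1,n},\dots,p_{m,n}$, and its state is
\[
s_n=(z_{0,n},\dots,z_{m,n},v_n,y_{n-1},b_{n-1},\dots,y_{n-\ell},b_{n-\ell}).
\]
It is not parallel, since $y_n$ depends on $c_n$.
\end{remark}

Set $d_{j,n}=p_{j,n}-r_n$ and $u_{j,n}=(2r_n-z_{j,n}-p_{j,n})/\lambda_j$ for $0\le j\le m$. From (\ref{alg}) and $1/\lambda_j=\omega_j/h$, we obtain
\begin{equation}\label{ids}
u_{0,n}=(fb)_n+L(gy)_n,\qquad u_{i,n}\in A_ip_{i,n}\ \ (i\ge1),\qquad c_n+\sum_{j=0}^mu_{j,n}=-\sum_{j=0}^m\frac{d_{j,n}}{\lambda_j}.
\end{equation}
Let $Z$ be the set of $\xi=(\bar x,\bar u_0,\dots,\bar u_m)$ such that $\bar u_0=B\bar x$, $\bar u_i\in A_i\bar x$ for $i\ge1$, and $C\bar x+\sum_j\bar u_j=0$. Each $\xi\in Z$ gives a fixed state $\bar s(\xi)$ of (\ref{alg}), at which
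\[
z_j=\bar x-\lambda_j\bar u_j,\qquad v=c=C\bar x,\qquad y=r=p_j=\bar x,\qquad b=\bar u_0,\qquad u_j=\bar u_j .
\]
A tilde denotes the deviation of a variable from this value.

\begin{lemma}\label{energy}
Suppose the filter is passive for $B$, and let $\xi\in Z$. Define
\[
V_n(\xi)=\sum_{j=0}^m\frac{\|\tilde z_{j,n}\|^2}{2\theta\lambda_j}+\frac h{2\varepsilon}\|\tilde v_n\|^2+S_n .
\]
Then, for all $n\ge\ell$, we have $V_n(\xi)\ge0$ and
\begin{equation}\label{descent}
V_{n+1}(\xi)+\Big(1-\frac\theta2\Big)\sum_{j=0}^m\frac{\|d_{j,n}\|^2}{\lambda_j}+\big(\beta-(1+\varepsilon)h\big)\|\tilde c_n\|^2+(1-\varepsilon)h\|\tilde v_n\|^2\le V_n(\xi).
\end{equation}
\end{lemma}

\begin{proof}
We have $\tilde z_{j,n+1}=\tilde z_{j,n}+\theta d_{j,n}$ and $\tilde z_{j,n}=\tilde r_n-d_{j,n}-\lambda_j\tilde u_{j,n}$. Expanding the squares and using the last identity in (\ref{ids}) gives
\begin{equation}\label{e1}
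\sum_j\frac{\|\tilde z_{j,n+1}\|^2-\|\tilde z_{j,n}\|^2}{2\theta\lambda_j}
=-\langle\tilde r_n,\tilde c_n\rangle-\sum_j\langle\tilde p_{j,n},\tilde u_{j,n}\rangle-\Big(1-\frac\theta2\Big)\sum_j\frac{\|d_{j,n}\|^2}{\lambda_j}.
\end{equation}
By the monotonicity of $A_i$ and by (\ref{passive}),
\begin{equation}\label{e2}
\langle\tilde p_{i,n},\tilde u_{i,n}\rangle\ge0\quad(i\ge1),\qquad\langle\tilde p_{0,n},\tilde u_{0,n}\rangle\ge S_{n+1}-S_n .
\end{equation}
Since $r_n=(x_n-hv_n)-h(\tilde c_n-\tilde v_n)$, the cocoercivity of $C$ yields
\begin{equation}\label{e3}
\langle\tilde r_n,\tilde c_n\rangle\ge(\beta-h)\|\tilde c_n\|^2+h\langle\tilde v_n,\tilde c_n\rangle .
\end{equation}
Finally,
\begin{equation}\label{e4}
\frac{\|\tilde v_{n+1}\|^2-\|\tilde v_n\|^2}{2\varepsilon}=\langle\tilde v_n,\tilde c_n-\tilde v_n\rangle+\frac\varepsilon2\|\tilde c_n-\tilde v_n\|^2\le\langle\tilde v_n,\tilde c_n\rangle-(1-\varepsilon)\|\tilde v_n\|^2+\varepsilon\|\tilde c_n\|^2 .
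\end{equation}
Adding $h$ times (\ref{e4}) to (\ref{e1}) and inserting (\ref{e2}) and (\ref{e3}) proves (\ref{descent}).
\end{proof}

\begin{theorem}\label{conv}
Suppose that \emph{(\ref{P})} has a solution and that the filter is passive for $B$. Then, for every initial state of \emph{(\ref{alg})}, the following hold:\\
\emph{(i)} The state $s_n$ converges weakly.\\
\emph{(ii)} All evaluation points converge weakly to the same solution of \emph{(\ref{P})}.\\
Moreover, if the filter is passive for every affine $B$, then \emph{(\ref{alg})} is admissible and its stepsize is given by
\begin{equation}\label{stepformula}
\frac1\gamma=\frac1{\theta\omega_0\lambda_0}-Lg'(1).
\end{equation}
\end{theorem}

\begin{proof}
The set $Z$ is nonempty. By Lemma \ref{energy}, $V_n(\xi)$ converges for every $\xi\in Z$, the sequences $\{z_{j,n}\}$ are bounded, $d_{j,n}\to0$, and $c_n,v_n$ converge strongly to a common limit. Consequently $z_{j,n},r_n,p_{j,n},u_{j,n}$ are bounded and their successive differences tend to zero.

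Write $p=p_{0,\cdot}$ and $u=u_{0,\cdot}$. For $n\ge\ell$, the formulas for $p$ and $u$ imply
\[
(f^2+g^2)(y-p)=(f-f^2-g^2)p+L^{-1}gu,\qquad(f^2+g^2)(b-u)=(f-f^2-g^2)u-Lgp .
\]
Every polynomial on the right vanishes at $1$, so the right-hand sides tend to zero. The polynomial $f^2+g^2$ has no zero in the closed unit disc, so these linear recursions are stable. Hence $y_n-p_{0,n}\to0$ and $b_n-u_{0,n}\to0$.

Thus $\{s_n\}$ is bounded, and every evaluation point differs from $r_n$ by a null sequence. By (\ref{ids}), $c_n+b_n+\sum_{i\ge1}u_{i,n}\to0$. Lemma \ref{closed} shows that every weak cluster point $\xi$ of $(r_n,u_{0,n},\dots,u_{m,n})$ lies in $Z$. Along the corresponding subsequence, $s_n\rightharpoonup\bar s(\xi)$.

Let $\xi,\xi'$ be two such cluster points. We have $V_n(\xi)=\mathcal V(s_n-\bar s(\xi))$ for a continuous quadratic form $\mathcal V$ that does not depend on $\xi$. So $V_n(\xi)-V_n(\xi')$ converges and is a continuous affine function of $s_n$. Its limits along the two subsequences are $\mp\mathcal V(\bar s(\xi')-\bar s(\xi))$, and therefore $\mathcal V(\bar s(\xi')-\bar s(\xi))=0$. The $\mathcal S$-part of this quantity is nonnegative, by (\ref{passive}) for a constant sequence. Hence the two fixed states have the same components $z_j$ and $v$. Since $\bar x=\sum_j\omega_jz_j-hv$ and $\bar u_j=(\bar x-z_j)/\lambda_j$, we get $\xi=\xi'$. This proves (i) and (ii), and also the claim of admissibility.

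To compute the stepsize, take constant operators $B\equiv e_0$, $A_i\equiv e_i$, $C\equiv e_C$ with sum $e\ne0$, and put $\delta=-\gamma e$. By Lemma \ref{step}, the increments of all evaluation points tend to $\delta$. Since $c_n=e_C$ and $v_n\to e_C$, so do those of $r_n$. Since $f(1)=1$ and $g(1)=0$, so do those of $p_{0,n}$, and $u_{0,n}\to e_0-Lg'(1)\delta$. From $z_{j,n}=2r_n-p_{j,n}-\lambda_ju_{j,n}$ we get $\theta d_{j,n}=z_{j,n+1}-z_{j,n}\to\delta$. The last identity in (\ref{ids}) now gives $e-Lg'(1)\delta=-\delta/(\theta h)$, which is (\ref{stepformula}).
\end{proof}

The product $\theta\omega_0$ can be any number in $(0,2)$. A filter as in the last part of Theorem \ref{conv} therefore realizes every $\gamma>0$ with
\begin{equation}\label{range}
\frac1\gamma>\frac1{2\lambda_0}-Lg'(1).
\end{equation}

\subsection{A filter for general Lipschitz operators}

Let $\lambda_0\in(0,\beta]$ with $t=\lambda_0L<1$, and take
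\begin{equation}\label{firstorder}
f(q)=\frac{1-t^2q}{1-t^2},\qquad g(q)=\frac{t(1-q)}{1-t^2}.
\end{equation}
This is a filter, since $|1-t^2q|^2-t^2|1-q|^2=(1-t^2)(1-t^2|q|^2)$. The second and third lines of (\ref{alg}) become
\[
\left\{\begin{aligned}
&y_n=\frac{1-t^2}{1+t^2}\,(2r_n-z_{0,n}-\lambda_0b_{n-1})+\frac{2t^2}{1+t^2}\,y_{n-1},\qquad b_n=By_n\\
&p_{0,n}=y_n+\frac{t^2(y_n-y_{n-1})-\lambda_0(b_n-b_{n-1})}{1-t^2}.
\end{aligned}\right.
\]

\begin{theorem}\label{nonlinear}
For every $\gamma\in(0,\Gamma_0)$, the parameters of \emph{(\ref{alg})} and \emph{(\ref{firstorder})} can be chosen, depending only on $m,L,\beta,\gamma$, so that the stepsize is $\gamma$ and conclusions \emph{(i)} and \emph{(ii)} of Theorem \ref{conv} hold for every solvable problem \emph{(\ref{P})}.
\end{theorem}

\begin{proof}
We show that (\ref{firstorder}) is passive for every $B$. As in \cite{MT,ZBLG}, we combine monotonicity relative to $\bar x$ with the Lipschitz inequality between consecutive points. Put $\alpha=t/(1-t^2)$, $w_n=\tilde b_n/L$, $\Delta y=\tilde y_n-\tilde y_{n-1}$ and $\Delta w=w_n-w_{n-1}$. Let
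\[
R(y,w)=\tfrac12(\|y\|^2-\|w\|^2)+t\langle y,w\rangle,\qquad R_n=R(\tilde y_n,w_n).
\]
Then $R_n\ge0$, because $B$ is monotone and $L$-Lipschitz. The inner product in (\ref{passive}), divided by $L$, equals
\begin{align*}
&\big\langle\tilde y_n+\alpha(t\Delta y-\Delta w),\ w_n+\alpha(t\Delta w+\Delta y)\big\rangle\\
&\quad=\langle\tilde y_n,w_n\rangle+\alpha\big(R_n-R_{n-1}+R(\Delta y,\Delta w)\big)+\alpha^2\big(t\|\Delta y\|^2-t\|\Delta w\|^2-(1-t^2)\langle\Delta y,\Delta w\rangle\big)\\
&\quad=\langle\tilde y_n,w_n\rangle+\alpha(R_n-R_{n-1})+\Big(\frac\alpha2+\alpha^2t\Big)\big(\|\Delta y\|^2-\|\Delta w\|^2\big)\ \ge\ \alpha(R_n-R_{n-1}).
\end{align*}
So (\ref{passive}) holds with $S_n=\alpha LR_{n-1}$. The right-hand side of (\ref{range}) is
\[
\frac1{2\lambda_0}+\frac{Lt}{1-t^2}=\frac{1+\lambda_0^2L^2}{2\lambda_0(1-\lambda_0^2L^2)}.
\]
It equals $1/\Gamma_0$ at the maximizer in the definition of $\Gamma_0$, which is $\lambda_0=\min\{\beta,(\sqrt5-2)^{1/2}/L\}$. Theorem \ref{conv} completes the proof.
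\end{proof}

\begin{remark}
By (\ref{Gamma}), $\Gamma/\Gamma_0\le1+\beta^2L^2$, which is less than $1.24$ if $\beta^2L^2\le\sqrt5-2$. Otherwise $L\Gamma_0>0.6$ and $L\Gamma<0.77$. Hence $\Gamma/\Gamma_0\le\min\{1+\beta^2L^2,1.29\}$ in all cases.
\end{remark}

\subsection{Filters that approach the barrier for affine $B$}

\begin{lemma}\label{affinepassive}
A filter $(1,g)$ with $\re g\ge0$ on the unit circle is passive for every affine $B$.
\end{lemma}

\begin{proof}
For a real sequence $\{a_n\}$, put $W^1_n=a_n^2-(ga)_n^2$ and $W^2_n=a_n(ga)_n$. Let $(a_k)_{k<0}$ be finitely supported, and extend it by zero. Since $|g|\le1$ and $\re g\ge0$ on the circle, Parseval's identity gives $\sum_{k\in\mathbb Z}W^i_k\ge0$ for $i=1,2$. The terms with $k\ge0$ are nonpositive, so $\sum_{k<0}W^i_k\ge0$.

Let $P_i(a_{-1},\dots,a_{-\ell})$ be the infimum of this last sum over all such sequences with the given last $\ell$ entries. It is the square of a quotient of a Hilbertian seminorm, hence a positive semidefinite quadratic form on $\mathbb R^\ell$. Appending one entry to a sequence shows that
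\begin{equation}\label{kyp}
P_i(a_{n-1},\dots,a_{n-\ell})+W^i_n-P_i(a_n,\dots,a_{n-\ell+1})\ge0 .
\end{equation}
Both $P_i$ and the left-hand side of (\ref{kyp}) are sums of squares of linear forms. So they stay nonnegative when the $a_k$ are vectors and products are replaced by a positive semidefinite symmetric bilinear form.

Let $B_0$ be the linear part of $B$. For $i=1,2$ we use the positive semidefinite forms
\[
[y,y']_1=\tfrac12\big(\langle y,B_0y'\rangle+\langle y',B_0y\rangle\big),\qquad[y,y']_2=L\langle y,y'\rangle-L^{-1}\langle B_0y,B_0y'\rangle .
\]
With $\hat y=g\tilde y$, linearity gives $g\tilde b=B_0\hat y$. Thus the inner product in (\ref{passive}) is
\[
\langle\tilde y_n-L^{-1}B_0\hat y_n,\ B_0\tilde y_n+L\hat y_n\rangle=[\tilde y_n,\tilde y_n]_1-[\hat y_n,\hat y_n]_1+[\tilde y_n,\hat y_n]_2 .
\]
Adding the two inequalities (\ref{kyp}) proves (\ref{passive}), with $\mathcal S$ the sum of the vector versions of $P_1$ and $P_2$.
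\end{proof}

\begin{theorem}\label{affine}
For every $\gamma\in(0,\Gamma)$, the filter and the parameters of \emph{(\ref{alg})} can be chosen, depending only on $m,L,\beta,\gamma$, so that the stepsize is $\gamma$ and conclusions \emph{(i)} and \emph{(ii)} of Theorem \ref{conv} hold for every solvable problem \emph{(\ref{P})} with $B$ affine. Consequently, $\Gamma$ is the supremum of the stepsizes of all one-call splittings that converge in this sense on this class of problems.
\end{theorem}

\begin{proof}
By (\ref{Gamma}) and continuity, there are $t\in(0,\min\{\beta L,1\})$ and $\eta\in(0,1)$ such that
\begin{equation}\label{slack}
\frac1\gamma>\frac L{2t}+\frac{Lt}{(1+\eta)(1-t^2)} .
\end{equation}
Indeed, the right-hand side tends to $L/(2t(1-t^2))$ as $\eta\to1$. With the principal square root, define
\[
\varphi(q)=\frac{2t}{1-t^2}\cdot\frac{1-q}{1+\eta q},\qquad \Phi=\frac{\varphi}{1+\sqrt{1+\varphi^2}} .
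\]
For $q=e^{i\vartheta}$ we have $\re\big((1-q)(1+\eta\bar q)\big)=(1-\eta)(1-\cos\vartheta)$. So $\re\varphi(e^{i\vartheta})\ge c(1-\cos\vartheta)$ for some $c>0$, and $\varphi$ maps the closed disc into $\{\re z>0\}\cup\{0\}$. On this set, $1+z^2\notin(-\infty,0]$. Hence $\Phi$ is holomorphic near the closed disc and has real Taylor coefficients $\Phi_j$.

With $\rho=\sqrt{1+\varphi^2}$, we have $\re\rho>0$ and $\Phi^2=(\rho-1)/(\rho+1)$. So $|\Phi|<1$ on the closed disc. Moreover,
\[
\varphi=\frac{2\Phi}{1-\Phi^2},\qquad\re\varphi=\frac{2(1-|\Phi|^2)}{|1-\Phi^2|^2}\,\re\Phi,
\]
and therefore $\re\Phi(e^{i\vartheta})\ge c'(1-\cos\vartheta)$ for some $c'>0$. We also have
\[
\Phi(0)=t,\qquad\Phi(1)=0,\qquad\Phi'(1)=-\frac t{(1+\eta)(1-t^2)} .
\]

Let $g(q)=\sum_{j=1}^\ell\Phi_j(q^j-1)$, so that $g(1)=0$. The $\Phi_j$ decay geometrically and $\Phi(1)=0$. Hence $g\to\Phi$ uniformly on the closed disc and $g'(1)\to\Phi'(1)$ as $\ell\to\infty$. Furthermore,
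\[
|\re(\Phi-g)(e^{i\vartheta})|\le\sum_{j>\ell}|\Phi_j|(1-\cos j\vartheta)\le(1-\cos\vartheta)\sum_{j>\ell}j^2|\Phi_j| .
\]
For large $\ell$, it follows that $(1,g)$ is a filter with $\re g\ge0$ on the circle, and that (\ref{slack}) implies (\ref{range}). Lemma \ref{affinepassive} and Theorem \ref{conv} give the first assertion. Every splitting that converges on the stated class is admissible, so the second assertion follows from Theorem \ref{barrier}.
\end{proof}

\begin{remark}
The stepsizes allowed in \cite{CT} have supremum $(2L+1/\beta)^{-1}$. The ratio $\Gamma(2L+1/\beta)$ equals $(1-t^2)(2+4t)$ for $t=\beta L\le1/\sqrt3$, and $\frac4{3\sqrt3}(2+1/t)$ otherwise. It always lies between $1.53$ and $3.04$. For affine $B$, this is exactly the factor by which the range in \cite{CT} can be enlarged within the one-call class.
\end{remark}

\section{Applications}

The test pair also limits the speed of methods whose coefficients vary or adapt. We call a method \emph{alternating} if it starts from the vector $0$ and calls $B$ and $C$ in turn, always at vectors it has already computed. Between these calls it may form arbitrary real linear combinations of computed vectors and apply resolvents of the $A_i$ to them as often as it likes. The proof below follows the classical argument on supports of iterates \cite{Nes}.

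\begin{theorem}
For all sufficiently small $\mu>0$ there is a problem \emph{(\ref{P})} on $\ell^2$ with affine operators, $A_1$ $\mu$-strongly monotone, and a unique solution $\bar x\ne0$, that has the following property. Every vector $x$ computed by an alternating method with $n$ calls to each of $B$ and $C$ satisfies
\[
\|x-\bar x\|\ge\varrho_\mu^{\,n+2}\|\bar x\|,\qquad\textrm{where}\quad\varrho_\mu=1-\Gamma\mu+o(\mu)\quad\textrm{as }\mu\downarrow0 .
\]
\end{theorem}

\begin{proof}
Take the pair of Lemma \ref{pair}(i). On square-summable sequences $(x_i)_{i\ge0}$ in $\mathbb C^2$, with the convention $x_{-1}=0$, define
\[
(Bx)_i=\sum_{j\ge-1}\sB_jx_{i+j},\qquad(Cx)_i=\sum_{j\ge-1}\sC_jx_{i+j}.
\]
Under the Fourier transform, these are compressions of the operators of multiplication by $\sB$ and $\sC$ on the circle. Hence $B$ is monotone, $\|B\|\le L$ and $\|\mathrm{Id}-2\beta C\|\le1$.

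As $\mu\downarrow0$, we have $\det\big(I+\mu^{-1}(\sB+\sC)(1-\mu w)\big)\to\det(I-wK)$ locally uniformly in $w$. By Hurwitz's theorem, there are $q=1-\Gamma\mu+o(\mu)$ and $a\in\mathbb C^2\setminus\{0\}$ with $(\mu I+\sB(q)+\sC(q))a=0$. Put $\varrho_\mu=|q|<1$ and $\bar x_i=q^ia$. Then $d=(\mu\,\mathrm{Id}+B+C)\bar x$ vanishes at every index $i\ge1$. Let $A_1x=\mu x-d$ and let the other $A_i$ be zero. The unique solution is $\bar x$.

Let $U_n=\{x:x_i=0\textrm{ for }i>n\}$ and $U'_{n+1}=\{x\in U_{n+1}:\sC_{-1}x_{n+1}=0\}$ for $n\ge0$. Then $d\in U_n\subset U'_{n+1}\subset U_{n+1}$, so these subspaces are invariant under the resolvents. We have $CU'_{n+1}\subset U_{n+1}$, and $BU_n\subset U'_{n+1}$ because $\sC_{-1}\sB_{-1}=0$. Thus a call to $B$ followed by a call to $C$ adds at most one index to the support. An initial call to $C$ adds at most one more. Hence $x\in U_{n+1}$, and $\|x-\bar x\|^2\ge\sum_{i\ge n+2}\|\bar x_i\|^2=\varrho_\mu^{2(n+2)}\|\bar x\|^2$.
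\end{proof}

\textbf{Example 4.1.} Chen and Tang \cite{CT} write the projection onto a Minkowski sum in the form (\ref{P}), with $B$ linear and $L=\beta=1$. Their theorems allow stepsizes below $1/3$. For these constants, no admissible parallel splitting has a stepsize above $0.556$. Take (\ref{alg}) with the filter (\ref{firstorder}) and
\[
\lambda_0=\tfrac12,\qquad\omega_0=0.95,\qquad\omega_1=\dots=\omega_m=0.05/m,\qquad\theta=1.9,\qquad\varepsilon=\tfrac12 .
\]
By (\ref{stepformula}), its stepsize is $(1/0.9025+2/3)^{-1}>0.563$. Since $B$ is linear, Theorem \ref{affine} allows every stepsize below $4/(3\sqrt3)\approx0.770$. These figures are values of the formulas above, not measured speeds. Approaching the barrier requires $\theta$ near $2$ and large $\lambda_1,\dots,\lambda_m$, which need not be the fastest choice on a given instance.

\section{Conclusions}

We proved that admissible one-call splittings for (\ref{P}) have stepsize at most $\Gamma=\max_{0<h\le\beta}2h(1-h^2L^2)$, and that $\Gamma$ is the exact supremum when $B$ is affine. To approach it, one of the two forward evaluations must use the result of the other within the same iteration. For nonlinear $B$ we have shown only that the supremum lies in $[\Gamma_0,\Gamma]$. We have not determined its exact value, nor whether the endpoint $\gamma=\Gamma$ is attained for affine $B$.

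\end{document}
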